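# Biased random satisfiability problems at large K: Where the hard instances begin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the boundary between easy and hard instances of random K-SAT when each literal is negated with probability $p<1/2$ and $K$ is large. Hardness refers to stable algorithms, a class that includes local algorithms and normalized polynomials of bounded degree. Let $\lambda=\alpha Kp^{K-1}(1-p)$, where $\alpha$ is the clause density. For fixed $p$ and $K\to\infty$, the boundary is at $\lambda\sim b_*(p)\ln K$, where $b_*(p)$ is determined by an explicit differential equation. Below it a solution is found in polynomial time, and above it every stable algorithm fails. The boundary lies strictly inside the SAT phase. Uniformly for $0<p\le K^{-2}$, the boundary is at $\lambda=\ln\ln K-\ln\ln\ln K+o(1)$ and the SAT–UNSAT transition is at $\lambda=\ln\ln K+o(1)$. Thus, for every large $K$, a hard SAT phase survives as $p\to0$.

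## I. Introduction

Random K-SAT is a standard testing ground for typical-case complexity. A formula with $N$ variables and $\alpha N$ clauses stops being satisfiable at a critical density $\alpha_c$. For unbiased signs this point is now known [3–5], and it grows like $2^K\ln2$. Efficient algorithms stop much earlier. Coja-Oghlan's algorithm [6] reaches $2^K\ln K/K$, and low-degree polynomials fail above about $4.911$ times this density [7, 8].

Ramezanpour and Moghimi-Araghi [1] proposed to study the onset of hardness by negating each literal with probability $p$. The problem is trivial at $p=0$ and is the usual one at $p=1/2$. They asked where it becomes hard and how it gets there. Their replica symmetric calculation gave $\alpha_c\propto p^{-(K-1)}$ for small $p$. Their numerical work for $K=3$ suggested that the whole SAT phase is easy when $p<p^*\approx0.17$.

Larsson and Markström [2] proved the scaling law up to factors depending on $K$. Their algorithm reaches $\alpha=K^{-2}(2p(1-p))^{1-K}$, which is $\lambda\approx2^{1-K}/K$ for small $p$. We know of no earlier determination of an algorithmic threshold for the biased model.

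We answer the questions of [1] for large $K$, in two ranges of $p$.

| Range | Threshold for stable algorithms | Satisfiability |
|---|---|---|
| fixed $p<1/2$ | $\lambda=(b_*(p)+o(1))\ln K$ | SAT up to $b_1(p)\ln K$, with $b_1>b_*$ |
| $0<p\le K^{-2}$ | $\lambda=\ln\ln K-\ln\ln\ln K+o(1)$ | threshold at $\lambda=\ln\ln K+o(1)$ |

The second row gives the prefactor in the scaling law, $\alpha_c\sim p^{-(K-1)}\ln\ln K/K$. It also shows that at large $K$ the picture of an easy SAT phase is correct to leading order and fails at the next order.

Our hardness proofs use overlap gaps [9, 10], in the form of Wein's sequence of partly new sets [11]. The small-$p$ argument is close to its hypergraph version by Dhawan and Wang [12]. For fixed $p$, one such sequence only constrains the last step of an algorithm, whereas we need a constraint along a whole curve. Constraints of that kind are known for continuous random energy models [13] and, for overlap-concentrated algorithms, in spin glasses [14]. We obtain ours without any concentration assumption, by applying the argument to an almost *optimal* stable algorithm.

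The existence proofs combine a second moment bound with concentration, following Frieze [15]. They finish with a repair procedure modeled on the safe variables and matching of [6]. We extend that procedure to act on exponentially many approximate solutions at once.

Section II defines the problem and states the theorems, and Section III collects three tools. Section IV treats small $p$. Sections V–VII treat fixed $p$. Section VIII analyzes the repair procedure, and Section IX concludes.

## II. The problem definition

The formula $\Phi$ has a Poisson number of clauses with mean $\alpha N$. Each clause has $K$ slots. Each slot independently holds a uniform variable, and is *negative* (negated) with probability $p$ and *positive* otherwise.

We identify an assignment with its set $S$ of false variables. It violates a clause when all the positive variables are in $S$ and no negative variable is. The number of violated clauses is $E(S)$. A *root* is a clause with no positive slot. Put

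$$\rho=\frac p{1-p},\qquad \nu=\frac{\rho N}{K},\qquad \lambda=\alpha Kp^{K-1}(1-p),\qquad \ell=\ln K .$$

The number of clauses with positive variables in $A$ and negative variables in $B$ is Poisson with mean

$$\lambda\nu\left(\frac{|A|}{K\nu}+\frac{|B|}{N}\right)^K. \tag{1}$$

More generally, one multiplies $\lambda\nu$ by one such weight per slot. In particular, the mean number of roots is $\lambda\nu$. We often use

$$\Pr(\mathrm{Poi}(\mu)\ge m)\le(e\mu/m)^m. \tag{2}$$

The limit $N\to\infty$ is taken first, and "w.h.p." and $o(N)$ refer to it. The symbols $o_K(1)$ and $O(\cdot)$ refer to $K\to\infty$, uniformly in $p$ when $p\le K^{-2}$. We omit integer rounding. W.h.p. no clause occurs twice, each clause has at least $K-1$ distinct variables, only $o(N)$ clauses repeat a variable, and all degrees are at most $\ln N$.

Let $\Phi_t$ be the stationary reversible process in which clauses die at rate one and fresh clauses arrive at total rate $\alpha N$. An algorithm $\mathcal A$ maps a formula and an independent seed $\omega$ to an assignment. It is **stable** if

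$$\lim_{\tau\to0}\limsup_{N\to\infty}\frac1N\,\mathbb E\,|\mathcal A(\Phi_0,\omega)\,\triangle\,\mathcal A(\Phi_\tau,\omega)|=0 .$$

Its running time is unrestricted. Rules of bounded radius in the factor graph are stable, including any fixed number of belief or survey propagation iterations. So are polynomials of bounded degree with mean squared norm at most a constant times $N$, rounded at random as in [8].

Stability persists when only one of two independent parts of the formula is resampled. Indeed, the two resulting formulas are both $\tau/2$-resamplings of a common third one.

An algorithm *succeeds* if its output is within Hamming distance $\nu/\ell$ of a solution.

- A density is **easy** if a polynomial-time stable algorithm succeeds w.h.p., and its output can w.h.p. be corrected to an exact solution in polynomial time.
- A density is **hard** if every stable algorithm succeeds with probability tending to zero.

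An algorithm can add clauses from its seed. Hence easiness passes to smaller densities and hardness to larger ones.

**Theorem 1.** *Let $w$ solve $we^w=\ell$, so that $w=\ln\ln K-\ln\ln\ln K+o_K(1)$. For every $\varepsilon>0$, all $K\ge K_0(\varepsilon)$ and all $0<p\le K^{-2}$:*

*(a) $\Phi$ is w.h.p. satisfiable if $\lambda\le\ln\ell-\varepsilon$, and w.h.p. unsatisfiable if $\lambda\ge\ln\ell+\varepsilon$.*

*(b) The density is easy if $\lambda\le w-\varepsilon$, and hard if $\lambda\ge w+\varepsilon$.*

For fixed $p$ and $b>0$, let $\beta(u)=be^{(1-\rho)u}$, and for $y>0$ let

$$G(u,y)=\inf_{\theta>0}\frac{1+\rho y(e^\theta-1)-\beta(u)(1-e^{-\theta})}{\theta}.$$

Define $b_*(p)$ as the supremum of those $b$ for which the solution of

$$y'(u)=-G(u,y(u)),\qquad y(0)=b \tag{3}$$

reaches zero at a finite $u$.

**Theorem 2.** *Fix $0<p<1/2$. There is $b_1(p)>b_*(p)$ such that, for every $\varepsilon>0$ and all $K\ge K_0(p,\varepsilon)$:*

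*(a) The density is easy if $\lambda\le(b_*-\varepsilon)\ell$.*

*(b) The density is hard if $\lambda\ge(b_*+\varepsilon)\ell$.*

*(c) $\Phi$ is w.h.p. satisfiable if $\lambda\le b_1\ell$.*

*Moreover, $b_*(p)\to1$ as $p\to1/2$, and $b_*(p)\sim\ln\ln(1/p)/\ln(1/p)$ as $p\to0$.*

At $p=1/2$, the value $\lambda=\ell$ is the density reached in [6].

## III. Three tools

The first tool is the positive correlation argument of Huang and Sellke [8].

**Lemma 1.** *Let $\mathcal A$ be stable, and let an event depending on $(\Phi,\omega)$ have probability at least $\pi>0$ along a sequence of $N$. For any $\eta,t>0$ there is a finite grid $0,\tau,\dots,J\tau$, with $\tau\le1$ and $J\tau\ge t$, with the following property. With probability bounded below along that sequence, the event holds at every grid time and consecutive outputs differ in at most $\eta N$ variables. The same holds if the roots are never resampled.*

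*Proof.* Given the seed and the formula at the midpoint of a time interval, the two halves of the path, read outward, are independent and identically distributed. By Cauchy–Schwarz, the event holds at both $0$ and $\tau$ with probability at least $\pi^2$. Let $a_J$ be the probability that the first $J$ steps are as required. Stability gives $a_1\ge\pi^2/2$ for small $\tau$, and the midpoint argument gives $a_{2J}\ge a_J^2$. ∎

Suppose that sets indexed by such a grid change by at most $\delta\nu$ elements per step. We extract a *ladder* from them. Let $S_0$ be the set at time $t_0=0$, and write $U_i=S_0\cup\dots\cup S_i$. Let $t_i$ be the first grid time after $t_{i-1}$ at which the current set has at least $\delta\nu$ elements outside $U_{i-1}$, and call that set $S_i$. We write

$$B_i=S_i\cap U_{i-1},\qquad D_i=S_i\setminus U_{i-1},\qquad \delta\nu\le|D_i|\le2\delta\nu. \tag{4}$$

The second tool is a form of Talagrand's inequality for two-point spaces [16].

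**Lemma 2.** *Let $\mathcal D$ be a family of formulas closed under deleting clauses, and fix $0<\delta\le1$. Suppose that $\mathcal D$ has probability at least $e^{-\Delta}$ at density $(1+\delta)\alpha$, where $\Delta\to\infty$. Then at density $\alpha$, w.h.p. at most $6\Delta/\delta$ deletions put the formula in $\mathcal D$.*

*Proof.* Put $\kappa=1+\delta/2$. For large $N$, each possible clause is present at the two densities with probabilities $q$ and $q'\ge\kappa q$. Let $d$ be the number of deletions needed. We show that $\mathbb E\kappa^d\cdot\Pr'(\mathcal D)\le1$, by induction on the number of possible clauses.

Let the sections of $\mathcal D$ without and with the last clause have $\Pr'$-probabilities $x$ and $zx$, where $z\le1$. By induction the product is at most

$$\big(1-q+q\min(\kappa,1/z)\big)\big(1-q'(1-z)\big)\le\big(1+q'(1-z)\big)\big(1-q'(1-z)\big)\le1 .$$

Markov's inequality finishes the proof. ∎

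The third tool makes approximate solutions exact. We build these inside a *pool* $P$ of variables, defined in two settings.

*Small $p$.* Here $p\le K^{-2}$ and $1\le\lambda\le\ln\ell+1$. Let $R$ be the set of variables in roots, so that w.h.p. $|R|\le2K\lambda\nu$. A non-root clause is *heavy* if at least $3K/4$ of its slots are negative and in $R$. A root is *clean* if its variables are distinct and occur in no other root and no heavy clause. The first two variables of a clean root are its *pair*, and the other $K-2$ form a *block*. The pool is the union of the blocks.

*Fixed $p$.* Here $\lambda=b\ell$ for a constant $b>0$. Let $R$ be a fixed set of $K^{-\sigma}N$ variables, where $\sigma>0$ is a small constant. A clause is *heavy* if at least $3K/4$ of its slots are in $R$. The pool is $R$ minus the variables of heavy clauses.

By (1), the mean number of heavy clauses is at most $\lambda\nu(4\lambda)^K\rho^{K/2}$ in the first setting and $\lambda\nu(4/\rho)^KK^{-3\sigma K/4}$ in the second. So w.h.p. there are at most $\nu/K^3$ of them. For small $p$, a root meets another root with probability $O(\lambda K\rho)=O(\lambda/K)$. Hence w.h.p. all but $K^{-1/2}\nu$ roots are clean.

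A non-heavy clause with a positive variable outside $P$ is *hidden*, and all other clauses are *visible*. Given the visible clauses, the hidden ones are Poisson with their original intensities.

A set $S\subseteq P$ *supports* a clause if the clause has a positive variable in $P\setminus S$ or a negative variable in $S$. For small $p$ we allow the second alternative only for roots.

**Lemma 3.** *Fix $0<a<1/2$ and let $K$ be large. Let $X$ be a list of subsets of $P$ of size at most $u\nu$, chosen without looking at hidden clauses. For small $p$, each member must meet each block at most once. Suppose that all but $K^{-a}\nu$ of the visible non-heavy clauses are supported by every member, and that one of the following holds:*

*(i) $X=\{S\}$ and $\lambda e^{(1-\rho)u}\le(1-2a)\ell$.*

*(ii) $p$ is small, $u\le\ln\ell$, $|X|\ge\exp(K^{-a/2}\nu)$, and any two members share at most $K^{-a/2}\nu$ variables.*

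*Then w.h.p. $\Phi$ is satisfiable. In case (i), w.h.p. a solution within distance $\nu/\ell$ of $S$ is found in polynomial time.*

The proof is in Section VIII.

## IV. The case of small $p$

We prove Theorem 1. We may assume that $\varepsilon\le1$ and that $\lambda$ equals the stated endpoint in each claim.

An *edge* is the set of positive variables of a non-root clause, counted with multiplicity. The mean number of edges inside an $s$-set is

$$\Lambda(s)=\lambda\nu\big[(1+s/(K\nu))^K-1\big].$$

This function is convex and vanishes at zero.

### A. Unsatisfiability and the shape of solutions

Condition on the roots. Call $S$ *grounded* if it violates no non-root clause, and the variables of $S\setminus R$ can be assigned distinct non-root clauses, each containing its variable negatively and having its edge inside $S$. A solution from which no single variable outside $R$ can be removed is grounded.

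Let $s=u\nu$ with $u\ge\lambda/2$, and put $z=(1+(1-\rho)u/K)^K$. An $s$-set violates at least $\lambda\nu(z-1)$ non-root clauses on average. The mean number of clauses available to a given variable is at most $K\lambda\nu z^2/N$. These two classes of clauses are disjoint. So the expected number of grounded $s$-sets is at most

$$\frac{(|R|+K\lambda\nu z^2)^s}{s!}\,e^{-\lambda\nu(z-1)}\le\exp\big\{-s(\ell+3+2\ln z)(\psi(u)-1)\big\},$$

where

$$\psi(u)=\frac{\lambda(z-1)}{u(\ell+3+2\ln z)}.$$

For the values of $\lambda$ used below, $d\ln z/d\ln u\ge2$. The logarithmic derivative of $(z-1)/(\ell+3+2\ln z)$ with respect to $\ln z$ is at least $1/2$. Hence $\psi$ is nondecreasing. If $\psi(u_0)$ exceeds one by a constant, then w.h.p. no grounded set has size at least $u_0\nu$.

Let $\lambda=\ln\ell+\varepsilon$. Every solution meets every clean root, so its size is at least $(\lambda-\varepsilon/2)\nu$. A minimal solution is grounded, while $\psi(\lambda-\varepsilon/2)=e^{\varepsilon/2}+o_K(1)$. This proves unsatisfiability.

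Now let $\lambda=w+\varepsilon$ and $\delta=\varepsilon/4$. We claim that w.h.p. the *trace* $T=S\cap R$ of every solution $S$ satisfies

$$(\lambda-\delta)\nu\le|T|\le2\lambda\nu,\qquad T\text{ contains at most }10\lambda\nu\text{ edges}. \tag{5}$$

The clean roots give the lower bound. Choose a minimal solution $S'$ subject to $T\subseteq S'\subseteq S$. It is grounded, and $\psi(2\lambda)\to\infty$, so $|S'|\le2\lambda\nu$.

Each clause whose edge lies in $T$ has a negative variable in $S'$. For a fixed set of size $2\lambda\nu$, consider the clauses with all their positive variables and some negative variable in that set. Their mean number is at most $2\lambda^2\rho e^{2\lambda}\nu\le\rho^{3/4}\lambda\nu$. By (2), there are at least $10\lambda\nu$ of them with probability at most $\rho^{7\lambda\nu}$. There are at most $\rho^{-4\lambda\nu}$ such sets, which proves (5).

### B. Hardness

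Keep $\lambda=w+\varepsilon$, and suppose that a stable algorithm succeeds with probability not tending to zero. Put $r=\lceil4\lambda/\delta^2\rceil$. Apply Lemma 1 over a time $2r$, keeping the roots fixed. At each grid time take the trace of the solution nearest to the output, with ties broken by a fixed rule. With probability bounded below, consecutive traces differ by at most $\delta\nu$. Form their ladder (4). Up to rung $r$ we have $|U_i|=O(\lambda\nu)$.

First, w.h.p. each rung is reached within time $2$ of the previous one. After time $1$, more than half of the non-root intensity is fresh and independent of $U_{i-1}$. The mean number of fresh edges in a set of size at least $(\lambda-\delta)\nu$ is then at least $\ell\nu/2$. Such a set obeys (5) with probability at most $e^{-(1/2-o_K(1))\ell\nu}$. Only $e^{(\delta+o_K(1))\ell\nu}$ subsets of $R$ have fewer than $\delta\nu$ elements outside $U_{i-1}$. Since $\delta\le1/4$, w.h.p. none of them is a trace.

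Next, fix the times and sets of a possible ladder with $r$ rungs. The mean number of edges at time $t_i$ that lie in $S_i$ and meet $D_i$ is at least

$$|D_i|\,\Lambda'((\lambda-3\delta)\nu)\ge(e^{\delta}-o_K(1))\,\ell|D_i| .$$

These counts are independent, because the edges counted at rung $i$ lie in $U_i$ but not in $U_{i-1}$. They are all at most $10\lambda\nu$ with probability at most $\exp\{-(1+\delta)\ell\sum|D_i|\}$.

For given sizes, the number of choices of $S_0\subseteq R$, $D_i\subseteq R$ and $B_i\subseteq U_{i-1}$ is at most

$$\exp\Big\{(1+o_K(1))\,\ell\Big(2\lambda\nu+\sum|D_i|\Big)\Big\}.$$

There are polynomially many sizes and boundedly many times. Since $\delta\sum|D_i|\ge4\lambda\nu$, w.h.p. no such ladder exists. This contradiction proves hardness.

### C. The algorithm

Let $\lambda=w-\varepsilon$ and $u=\lambda+\varepsilon/2$. W.h.p. there are at most $u\nu$ blocks. Choose $a<1/2$ with $e^{-\varepsilon/2}\le1-2a$, so that $\lambda e^u\le(1-2a)\ell$.

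Assign each block a uniform round in $\{1,\dots,K\}$. Let $S$ be the set chosen in earlier rounds. In its round, a block chooses its first variable $v$ that lies in no edge of a non-heavy clause inside $S\cup\{v\}$. This rule has bounded radius, so it is stable.

The tests involve disjoint classes of clauses that have not been examined before. Each is passed with probability at least $K^{2a-1}$, so a block chooses nothing with probability at most $e^{-K^a}$.

An edge of a non-heavy clause inside the final set must contain two variables from its latest round. Such edges are never examined, and their mean number is $O(\lambda^3e^u\nu/K)$. Thus w.h.p. at most $K^{-a}\nu$ visible non-heavy clauses are unsupported. Lemma 3(i) completes the proof of Theorem 1(b).

### D. Satisfiability

Let $\lambda=\ln\ell-\varepsilon$, and choose $a>0$ with $(1+a)e^{-\varepsilon/2}\le1-4a$. Condition on the $m\le(\lambda+\varepsilon/2)\nu$ blocks. The non-heavy edges in $P$ are dominated by a full independent edge process, and we work with the latter. First raise its intensity by the factor $1+a$. Convexity gives $(1+a)\Lambda(i)\le(1-4a)\ell i$ for $i\le m$.

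Let $Z$ count the sets that take one variable from each block and contain no edge. The expected number of ordered pairs of these sets with overlap $i$ is at most

$$(\mathbb EZ)^2\binom mi(K-2)^{-i}e^{(1+a)\Lambda(i)}\le(\mathbb EZ)^2\binom miK^{-3ai}. \tag{6}$$

By Paley–Zygmund, $Z\ge\mathbb EZ/2$ with probability at least $\frac14\exp(-mK^{-3a})$.

Put $i_0=K^{-a/2}\nu$. The sum of (6) over $i>i_0$ is at most $e^{-3i_0}(\mathbb EZ)^2$. So, except with probability $e^{-i_0}$, at most $e^{-2i_0}(\mathbb EZ)^2$ pairs have overlap above $i_0$. When both events hold, Turán's theorem gives $e^{i_0}$ of the sets with all pairwise overlaps at most $i_0$.

Such a family therefore exists with probability at least $\exp(-2mK^{-3a})$. By Lemma 2, at the original intensity it exists w.h.p. after at most $K^{-a}\nu/2$ deletions. Lemma 3(ii) completes the proof of Theorem 1. ∎

## V. Greedy equation

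From here to Section VII, $p$ is fixed and $\lambda=b\ell$. A set $S$ has coordinates $u=|S|/\nu$ and $y=E(S)/(\nu\ell)$.

### A. Properties of the equation

The function $G$ is concave on $y>0$, hence locally Lipschitz, and it decreases with $b$. We have

$$\rho y-\beta\le G\le\frac2{\ln(1+1/(\rho y))},\qquad G\ge\frac{\gamma}{\ln(1+\gamma/(\rho y))}\quad\text{if }\beta\le1-\gamma . \tag{7}$$

For the upper bound take $\theta=\ln(1+1/(\rho y))$. For the last bound, split at $\theta=\ln(1+\gamma/(\rho y))$ and use that $(e^\theta-1)/\theta$ increases.

Solutions of (3) increase with $b$, and the first bound gives $y(u)\le\beta(u)$. If $y$ reaches zero at $\bar u$, then $\beta(\bar u)\le1$, since otherwise $G<0$ near $(\bar u,0)$. Thus $b_*\le1$, and $\beta(\bar u)<1$ when $b<b_*$.

The last bound in (7) shows that $y$ reaches zero whenever

$$b\exp\Big\{\frac{1-\rho}\gamma\int_0^b\ln\Big(1+\frac1{\rho y}\Big)dy\Big\}\le1-\gamma . \tag{8}$$

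So $b_*>0$. The hitting times stay bounded as $b\uparrow b_*$. By continuous dependence, the solution also reaches zero at $b=b_*$.

Let $\varphi(x)=-\ln(1-e^{-x})$ and

$$C_b(u)=b\big[\varphi(\rho u)+e^{-\rho u}(e^u-1)\big].$$

We claim that whenever $y$ reaches zero at $\bar u$,

$$C_b(\bar u)<\bar u. \tag{9}$$

Take $\theta(u)=\varphi(\rho(\bar u-u))$, so that $\theta'=\rho(e^\theta-1)$. The definition of $G$ gives

$$(\theta y)'\ge-1+be^{u-\rho\bar u}.$$

By (7), $y=o(\bar u-u)$ near $\bar u$. Integration therefore gives $C_b(\bar u)\le\bar u$. Equality would make $\theta(u)$ the minimizer throughout, and then $G=\rho ye^\theta-\beta e^{-\theta}\le\rho ye^\theta$. It would follow that $y/(e^{\rho(\bar u-u)}-1)$ is nondecreasing, contrary to $y=o(\bar u-u)$. This proves (9).

Now (8) with $\gamma=(1-b)/2$ gives $b_*\to1$ as $\rho\to1$. With $\gamma$ close to one, it gives $b_*\ge(1-o(1))\ln\ln(1/\rho)/\ln(1/\rho)$ as $\rho\to0$. The matching upper bound follows from

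$$b_*\ln\frac1{\rho\bar u}\le C_{b_*}(\bar u)<\bar u\le\frac{\ln(1/b_*)}{1-\rho}.$$

This proves the two limits in Theorem 2.

### B. Proof of Theorem 2(a)

Let $b<b_*$. Choose $u_1>\bar u$ and $\gamma>0$ with $\beta(u_1)<1-\gamma$. Then choose small constants $y_0$, $\eta$ and $a=\sigma$, in that order. The *gain* of a variable $v\notin S$ is $E(S)-E(S\cup\{v\})$. Put

$$\Gamma(u,y)=\begin{cases}G(u,y)-\eta,&y\ge y_0,\\ \gamma/(4\ln(1/y)),&y<y_0.\end{cases}$$

**Claim.** *W.h.p., for every $S$ with $\beta(u)\le1-\gamma$ and $K^{-a}/(2\ell)\le y\le2$, at least $\nu$ variables of $P\setminus S$ have gain at least $\ell\,\Gamma(u,y)$.*

There are $e^{O(\nu\ell)}$ such sets. For a fixed $S$, reveal all signs and all slots in $S$. The other slots remain independent and uniform outside $S$. We count two kinds of them.

- *Negative slots of violated clauses.* The mean number of violated clauses with more than $\sqrt K$ positive slots is at most $\nu K^{-\sqrt K/3}$. By (2), w.h.p. their number is $O(\nu/\sqrt K)$ for all $S$. So there are $(1-o_K(1))KE(S)$ slots of this kind.
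- *The only positive slot outside $S$ of a clause with no negative variable in $S$.* By (1) and Chernoff's bound, w.h.p. there are $(1+o_K(1))\beta(u)\ell N$ of these for all $S$.

Apart from $o(N)$ variables, the gain of a variable is its number of slots of the first kind minus its number of the second kind. At a polynomial cost in probability, we may treat these numbers as independent Poisson variables $A$ and $B$. Their means are $(1+o_K(1))\rho y\ell$ and $(1+o_K(1))\beta(u)\ell$. We show that

$$\Pr(A-B\ge\ell\,\Gamma)\ge K^{3a-1}. \tag{10}$$

For $y\ge y_0$, the rate in Cramér's theorem is

$$\max_{\theta\ge0}\big[\theta\Gamma-\rho y(e^\theta-1)+\beta(1-e^{-\theta})\big].$$

The bracket is zero at $\theta=0$ and at most $1-\eta\theta$ otherwise. So the rate is below one, uniformly on the compact parameter range, and (10) holds for small $a$.

For $y<y_0$ we have $\ell\Gamma\ge\gamma/(8a)\ge1$. Put $g=\lceil\ell\Gamma\rceil\le2\ell\Gamma$. For small $y_0$ we have $\mathbb EA/g\ge y$, so

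$$\Pr(A=g)\ge K^{-y_0}y^g\ge K^{-y_0-\gamma/2}.$$

Also $\Pr(B=0)\ge K^{-1+\gamma-o_K(1)}$. This gives (10) again.

By (10) and Chernoff's bound, fewer than $3\nu$ variables of $R\setminus S$ qualify with probability at most $\exp(-K^{2a}\nu/16)$. A union bound over $S$ and the estimate $|R\setminus P|\le\nu$ prove the claim.

The algorithm starts from $S=\emptyset$. In each round it ranks $P\setminus S$ by gain, breaking ties by index. It then adds each of the first $\nu$ variables independently with probability $h=e^{-K^2}$. It stops when $E(S)\le\vartheta K^{-a}\nu$, where $\vartheta$ is uniform in $[1/2,1]$, or after $u_1/h$ rounds. Hidden clauses play no part in these choices.

This algorithm is stable. If few clauses and few elements of $S$ change, then few gains change, because the degrees are uniformly integrable. The set of the first $\nu$ variables then changes little. Induction over the bounded number of rounds applies, and the random $\vartheta$ makes the stopping rounds agree with probability close to one.

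In one round, the mean number of clauses with two selected variables is $O(K^2h^2\alpha N)$, which is far below $h\nu/K$. By Chebyshev's inequality, w.h.p. the round adds $h\nu+o(N)$ variables and lowers $E$ by at least $h\nu(\ell\Gamma-1/2)$.

While $y\ge y_0$, each round therefore lowers $y$ by at least $h(G-2\eta)$. Since $G$ is Lipschitz for $y_0/2\le y\le2$, the Euler comparison with (3) shows that $y$ falls below $y_0$ before $u=\bar u$. From then on, each round lowers $y$ by at least $h\gamma/(8\ln(1/y))$. The stopping level is reached after a further increase in $u$ of at most

$$h+\frac8\gamma\int_0^{y_0}\ln(1/y)\,dy<u_1-\bar u .$$

Lemma 3(i) finishes the proof. ∎

## VI. Correlated replica approach

We prove Theorem 2(b). Let $b_*<b'<b$, and let $f$ solve (3) with $b'$ in place of $b$. Then $0<f(u)\le b'e^{(1-\rho)u}$ for all $u$. The function $\beta$ still refers to $b$.

### A. An almost optimal algorithm

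For $u\ge1$ there are at most $e^{2u\nu\ell}$ sets of size $u\nu$. By (1), each is a solution with probability at most $e^{-b(1-\rho)^2u^2\nu\ell/4}$. So there is a constant $u_1$ such that w.h.p. every solution has size at most $(u_1-1)\nu$.

Consider two sets of size at most $u_1\nu$ at distance at most $\nu/\ell$. The mean number of clauses violated by one but not the other is $O(\nu)$. By (2), w.h.p. this number is $o_K(1)\nu\ell$ for all such pairs. Thus a successful output has $u\le u_1$ and $y=o_K(1)$.

Define the *score* of a set as $f(u)-y$ if $u\le u_1$, and as $-\infty$ otherwise. Let $s_*$ be the supremum of the numbers $s$ such that some stable algorithm has score at least $s$ with probability not tending to zero. Since $f$ is bounded below by a positive constant on $[0,u_1]$, it is enough to prove that $s_*\le0$ for large $K$. Suppose that $s_*>0$.

Let $\theta(u)$ be a minimizer in the definition of $G$ along $f$. On $[0,u_1]$ it stays in a compact subset of $(0,\infty)$. Since $b>b'$, there is $\kappa>0$ such that

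$$-\theta f'-\rho f(e^\theta-1)+\beta(1-e^{-\theta})\ge1+2\kappa\quad\text{on }[0,u_1]. \tag{11}$$

Choose a small constant $\delta$, put $r=\lceil(u_1+2)/(\kappa\delta)\rceil$, and let $K$ be large. None of these choices depends on $s_*$. Take $0<\zeta<\min(s_*,\delta^2)$, and a stable algorithm $\mathcal A$ that has score at least $s_*-\zeta$ with probability not tending to zero. Apply Lemma 1 to this event and form the ladder (4) of the outputs.

Each rung is w.h.p. reached within a bounded time. Indeed, take $t_*$ with $(1-e^{-t_*})b\ge(b+b')/2$. At a time at least $t_*$ after the previous rung, the fresh clauses alone make the score of a given set negative, except with probability $e^{-c\nu\ell}$. Here $c>0$ does not depend on $\delta$. Only $e^{(\delta+o_K(1))\nu\ell}$ sets have fewer than $\delta\nu$ elements outside $U_{i-1}$, so it suffices to take $\delta<c/2$. We thus obtain $r$ rungs with probability bounded below.

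For fixed grid times $t_0<\dots<t_i$, the set

$$B_i=\mathcal A(\Phi_{t_i})\cap\bigcup_{j<i}\mathcal A(\Phi_{t_j})$$

*is itself the output of a stable algorithm on the input $\Phi_{t_i}$.* That algorithm simulates the past. Its seed contains $\omega$, an exponential age for every possible clause, and an independent history of the clauses that died before $t_i$. If two inputs differ by a $\tau$-resampling, their simulated formulas at time $t_j$ differ by a $\tau'$-resampling with $\tau'\le\tau$. Finite unions and intersections preserve stability.

There are boundedly many choices of times. By the definition of $s_*$, w.h.p. every $B_i$ has score at most $s_*+\zeta$ in $\Phi_{t_i}$. Write $E_i$ for the energy at time $t_i$, and put

$$x_i=\frac{|B_i|}\nu,\qquad d_i=\frac{|D_i|}\nu,\qquad g_i=\frac{E_i(B_i)-E_i(S_i)}{\nu\ell}.$$

Comparing the scores of $B_i$ and $S_i$, and using that the latter is positive, we obtain

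$$g_i\ge-f'(x_i)d_i-O(\delta^2),\qquad \frac{E_i(B_i)}{\nu\ell}\le f(x_i)+g_i+O(\delta). \tag{12}$$

### B. No ladder satisfies (12)

Fix the times and sets of a possible ladder. Let $\mathcal F_i$ reveal the lifetimes and signs of all clauses on the path, together with all slots in $U_i$. Given $\mathcal F_{i-1}$, each unrevealed slot falls in $D_i$ independently with probability

$$\xi_i=\frac{|D_i|}{N-|U_{i-1}|}=(1+o_K(1))\frac{\rho d_i}K .$$

Let $W_i$ count the clauses at time $t_i$ with exactly one unrevealed positive slot, all other positive variables in $B_i$, and no negative variable in $B_i$. Each of them is satisfied by $B_i$, and is violated by $S_i$ with probability at least $\xi_i(1-\xi_i)^K$. Each clause violated by $B_i$ is satisfied by $S_i$ with probability at most $K\xi_i$.

Put $\theta_i=\theta(x_i)$ and

$$Y_i=\theta_ig_i\nu\ell-E_i(B_i)K\xi_i(e^{\theta_i}-1)+W_i\xi_i(1-\xi_i)^K(1-e^{-\theta_i}).$$

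Then $Y_i$ is $\mathcal F_i$-measurable and $\mathbb E[e^{Y_i}\mid\mathcal F_{i-1}]\le1$. Hence $\mathbb E\,e^{\sum Y_i}\le1$.

Each $B_i$ is a subset of a known set of size $O(\nu)$. For given sizes there are therefore at most $\exp\{\nu\ell(u_1+\sum d_i+o_K(1))\}$ choices of the sets. By Markov's inequality, w.h.p. every ladder satisfies

$$\sum_iY_i\le\nu\ell\Big(u_1+1+\sum_id_i\Big). \tag{13}$$

The variable $W_i$ is Poisson with mean $(1+o_K(1))\beta(x_i)\ell N$. There are only $e^{O(\nu\ell)}$ ladders, so w.h.p. it is within a factor $1\pm K^{-1/4}$ of its mean for all of them.

Now substitute the second bound of (12) into $Y_i$. The coefficient of $g_i\nu\ell$ becomes $\theta_i-O(\delta)>0$, so we may substitute the first bound as well. By (11),

$$\frac{Y_i}{\nu\ell}\ge(1+2\kappa)d_i-O(\delta^2)-o_K(1)\ge(1+\kappa)d_i .$$

Since $\kappa\sum d_i\ge\kappa r\delta\ge u_1+2$, this contradicts (13). ∎

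## VII. Second moment method

We prove Theorem 2(c). Apply (9) at $b_*$, decrease $u$ slightly, and then increase $b$ slightly. This gives $b_1>b_*$ and $u$ with

$$b_1e^{(1-\rho)u}<1,\qquad C_{b_1}(u)<u .$$

Choose $\sigma>0$ so that $b=(1+\sigma)b_1$ satisfies $C_b(u)\le(1-6\sigma)u$.

Given the pool, the non-heavy clauses are dominated by an independent full formula. We study such a formula at $\lambda=b\ell$. By monotonicity we may give it exactly $m=\lceil\lambda\nu\rceil$ roots, at the cost of a constant factor in probability. Put $s=u\nu$, $x=\rho u$ and $x_i=x(1-i/s)$. An $s$-set is a solution with probability

$$Q=\exp\{-(C_b(u)+O(1/K))\nu\ell\}.$$

Given that $S$ is a solution, each root independently misses a given $i$-subset of $S$ with probability

$$\pi_i=\frac{e^{x_i}-1}{e^x-1}+O(1/K),\qquad\text{and}\qquad 1-\pi_i=O(i/s).$$

Fix a small $\eta>0$. Call $S$ *regular* if, for every $i$, every $i$-subset of $S$ is missed by at least $m\pi_i-\eta\ell\max(i,i_0)$ roots. By Chernoff's bound, a given subset fails with probability at most $K^{-c\max(i,i_0)}$, where $c=c(\eta)>0$. Take $i_0=K^{-c/2}s$. There are at most $(eK^{c/2})^j$ subsets with $\max(i,i_0)=j$, so a solution is regular with conditional probability at least $1/2$.

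Condition on $S$ being a regular solution, and let $S'$ be an $s$-set with $|S\cap S'|=i$. We bound the probability that $S'$ is a solution.

*Non-root clauses.* The mean number that would be violated by both sets is

$$\lambda\nu\Big[\Big(1-\frac{2s-i}N+\frac i{K\nu}\Big)^K-\Big(1-\frac{2s-i}N\Big)^K\Big].$$

This is convex in $i$ and zero at $i=0$. So it is at most $i/s$ times its value at $i=s$.

*Roots.* Reveal the slots in $S$. Each root that misses $S\cap S'$ must meet $S'\setminus S$. It does so independently with probability at most $e^{-\varphi(x_i)+O(1/K)}$. The function $(e^t-1)\varphi(t)$ vanishes at zero and has second derivative $e^t[\varphi(t)-1/(e^t-1)]<0$. Hence

$$\frac{e^{x_i}-1}{e^x-1}\,\varphi(x_i)\ge(1-i/s)\,\varphi(x).$$

It follows that all roots are met with probability at most

$$\exp\{-m(1-i/s)\varphi(x)+\sigma\ell\max(i,i_0)+O(m/K)\}.$$

Indeed, when $x_i$ is below a suitable small constant, this bound exceeds one. Above that constant, $\varphi(x_i)$ is bounded, and the bound follows from regularity once $\eta$ is small.

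Combining the two parts, the conditional probability is at most

$$Q\,K^{(1-5\sigma)i}\,e^{\ell i_0+O(m/K)}.$$

The fraction of $s$-subsets of $P$ that meet $S$ in $i$ elements is at most $\binom siK^{(2\sigma-1)i}$. So the number $Z$ of regular solutions of size $s$ inside $P$ satisfies

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le2\exp\{sK^{-3\sigma}+\ell i_0+O(m/K)\}\le\exp(K^{-2a}\nu)$$

for a small constant $a>0$. By Lemma 2, at $\lambda=b_1\ell$ there is w.h.p. an $s$-subset of $P$ that violates at most $K^{-a}\nu$ non-heavy clauses. It can be chosen using only the visible clauses. For small enough $a$, Lemma 3(i) applies. ∎

## VIII. Repair procedure

It remains to prove Lemma 3. Under its hypotheses, $\lambda e^{u+1}\le\ell^2$ and $u=O(\ln\ell)$. We grow a small set $U$ of variables outside $P$, whose values are decided at the end.

### A. Initialization

We first record an expansion estimate. Consider a Poisson family of clauses with mean at most $C^Kn$, whose slots in a certain $n$-set are independent and uniform there. W.h.p., no $m\le n/K$ of the clauses have $K/4$ slots each inside one $4m$-subset of that set. Indeed, by (2) the probability for a given $m$ is at most

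$$\binom n{4m}\Big(\frac{e(2C)^Kn\,(4m/n)^{K/4}}m\Big)^m\le(4m/n)^m$$

for large $K$, and the sum over $m$ tends to zero.

For fixed $p$, every clause has at least $K/4$ slots outside $P$. By the estimate and Hall's theorem, we can give each heavy clause and each unsupported visible clause a *pair* of its variables outside $P$, with all pairs disjoint. Put these pairs in $U$.

For small $p$, apply the estimate separately to the roots and to the heavy clauses, using the set $R$ for the latter. Any $m$ of these clauses include $m/2$ of one kind, so they span at least $2m$ variables of $R$. Hence the heavy clauses and unclean roots have disjoint pairs in $R$, which avoid the clean roots. Put these pairs in $U$.

Also for small $p$, to *release* a variable $z\in P$ means to remove it from all members of $X$ and put the pair of its root in $U$. This preserves the support of every non-root clause. Consider each remaining visible clause that some member fails to support. If it is a clean root, put its pair in $U$. Otherwise release one of its positive variables.

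In both settings we now have $|U|\le3K^{-a}\nu$.

### B. The process

A *load clause* of $v\notin P$ is a hidden clause that has exactly one positive slot outside $P$, occupied by $v$, and is supported by no initial member of $X$. The number $d(v)$ of load clauses is Poisson, independently over $v$. By (1) and the hypotheses, its mean lies between $1/2$ and $(1-a)\ell$.

Reveal the numbers $d(v)$ for $v\notin R$ now, and for $v\in R$ when $v$ joins $U$. Call $v\notin R$ *safe* if $d(v)=0$. W.h.p. there are at least $\frac34K^{a-1}N$ safe variables, and the average of $d(v)^2$ outside $R$ is $O(\ell^2)$.

Process the variables of $U$ in order of arrival. Processing $v$ reveals, in random order, the hidden clauses that contain $v$ positively and have all other positive variables in $P$ or already processed.

For each revealed clause, let $q$ be the fraction of current members that do not support it. If $q\le1/2$, discard those members. Otherwise *treat* the clause by the first applicable rule below. A slot is *free* if it is negative and its variable lies outside $R\cup U$.

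1. If the free slots contain two distinct variables, choose two, safe ones if possible. They become the pair of the clause and join $U$.
2. If at least $K/5$ slots are in $U$, declare the clause *crowded*.
3. Release a positive variable of the clause that lies in $P$.

If Rule 1 fails, there are at most two free slots. For fixed $p$, a hidden clause has more than $K/4$ slots outside $R$, so Rule 2 then applies. For small $p$, it has more than $K/4$ slots that are positive or outside $R$. So if Rule 2 also fails, the variable required by Rule 3 exists.

### C. The process dies out

Give $v$ the weight $1+6d(v)$, and let $\Omega$ be the total weight of $U$. Stop the analysis if $\Omega>K^{-2a/3}\nu$ or, in case (ii), if fewer than $K$ members remain.

Regard the non-load clauses revealed with $v$ as arriving during one unit of time. Write $\int$ for a sum against their intensities. Before stopping, (1) gives the following bounds.

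- Over all these clauses, $\int q\le\lambda e^{u+1}\le\ell^2$.
- Over clauses with a second positive slot in $U$, $\int q\le\ell^2|U|/\nu$.
- For the other non-load clauses, $q=0$ in case (i). In case (ii) they have a positive variable in $P$, and $q^2$ is the probability that all their positive variables in $P$ lie in two independent members. Hence $\int q^2\le\lambda(e^{K^{-a/2}}-1)+\ell^2/K$.

Thus non-load clauses are treated at rate at most $K^{-a/3}$.

Call a clause *lean* if it has fewer than $K/10$ free slots. At least $K/7$ of its slots are then positive or in $U$. The rate of treated lean clauses is at most

$$2\ell^2\,2^K\big((u+2)/K\big)^{K/7-1}\le K^{-K/8}.$$

The same bound holds for the probability that a given load clause is lean.

Given the rest of a treated clause, its free slots are independent and uniform outside $R\cup U$. A clause that is not lean therefore contains two safe variables in its free slots, except with probability at most $2e^{-K^a/50}$. With two safe variables it adds weight $2$. In all cases the added weight has second moment $O(K^2\ell^2)$.

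By Cauchy–Schwarz, processing $v$ adds expected weight at most $3d(v)+1/2$. This is half the weight of $v$. The corresponding martingale has variance at most a constant times $N$, so w.h.p.

$$\Omega\le2\Omega_{\rm initial}+o(N)\le\ell^2K^{-a}\nu$$

throughout.

Load clauses have $q\in\{0,1\}$ and cause no discards. Any other discard lowers $\ln|X|$ by at most $\min(2q,\ln2)$. So w.h.p. the total loss is at most $2\ell^4K^{-a}\nu+o(N)$, which is far below $K^{-a/2}\nu$. Neither stopping condition occurs, and all of $U$ is processed.

### D. The final assignment

We need distinct representatives for the clauses with a pair in $U$ and the crowded clauses. A paired clause may use its pair. A crowded clause may use any of its variables that were in $U$ when it was treated.

If Hall's condition fails, more than $|Y|$ of these clauses have all their options in some nonempty $Y\subseteq U$. At most $|Y|/2$ of them are paired, so more than $|Y|/2$ are crowded.

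Describe $Y$ by the arrival numbers of its variables, and fix a set of $j$ such numbers. A crowded clause with its options in $Y$ has $K/5$ slots, and all its positive variables outside $P$, among the members of $Y$ that have already arrived. The rate of such clauses per processed variable, and their probability per load clause, are at most

$$2\ell^2\,2^K\big(2j/(K\nu)\big)^{K/5-1}\le(j/\nu)^{K/6}.$$

There are at most $\nu$ processed variables and revealed load clauses in total. The bound (2) also holds for an adaptively generated count whose conditional means sum to at most $\mu$. So Hall's condition fails with probability at most

$$\sum_{1\le j\le K^{-2a/3}\nu}\binom\nu j\Big(2e\,(j/\nu)^{K/6-1}\Big)^{j/2}\longrightarrow0 .$$

Assign $P$ according to a surviving member, set each representative to satisfy its clause, and make all other variables true. A hidden clause that was never revealed has a true positive variable outside $P\cup U$. Every other clause is supported or has a representative. So the assignment is a solution.

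In case (i), all steps take polynomial time, and at most $2|U|\le\nu/\ell$ variables change. ∎

## IX. Conclusion

We have located the easy–hard boundary of biased random K-SAT for stable algorithms at large $K$. For fixed $p$, no stable algorithm improves on the greedy equation (3) to leading order, although solutions exist beyond its threshold. For $p\le K^{-2}$, the critical density is $\alpha_c\sim p^{-(K-1)}\ln\ln K/K$, and the hard SAT phase has relative width $(1+o_K(1))\ln\ln\ln K/\ln\ln K$. So at large $K$ there is no $p^*>0$ below which stable algorithms solve the whole SAT phase.

The proofs do not cover $K=3$, where the numerical work of [1] was done, or biases that tend to zero while staying above $K^{-2}$. They do not exclude efficient unstable algorithms, and they do not locate replica symmetry breaking.
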